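\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ip}[2]{\langle #1\vert #2\rangle}
\newcommand{\vn}{\vec n}
\newcommand{\vm}{\vec m}
\newcommand{\vM}{\vec M}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\FCM}{F_{\rm CM}}

\title{Reconstruction of a pure qubit state with a small quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a completely unknown pure qubit from $N$ copies
that arrive one at a time and cannot be revisited, when a quantum register of
dimension $D$ may be kept between them. Adaptive local measurements are the
case $D=1$. For every fixed $D\ge2$ and large $N$, we prove that the best
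average fidelity falls short of the collective bound $(N+1)/(N+2)$ by at least
$N^{-4D}$ and at most $N^{-2D-1}$, up to logarithmic factors. The first bound
also holds for $D=1$. Thus the order in $1/N$ at which collective measurements
win is exponential in the number of memory qubits, and every additional qubit,
starting with the first, strictly raises it. Reaching the collective bound
exactly requires $D>(N+1)/4$, and $D=N$ suffices.
\end{abstract}

\section{Introduction}

Identical copies of a quantum state reveal more when they are measured
together than when they are measured one by one~\cite{pw,mp}. The basic example
is a pure qubit drawn uniformly from the Bloch sphere. With $N$ copies, the
best collective measurement (CM) has average fidelity~\cite{mp,hayashi}
\begin{equation}\label{cm}
 \FCM=\frac{N+1}{N+2}.
\end{equation}
If the copies are produced in succession, such a measurement has to preserve
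quantum information from the first copy until the last one arrives. Two
questions then suggest themselves: \textit{i}) how much quantum memory does it
take to reach~\eqref{cm}, and \textit{ii}) how close can one get with a memory
that does not grow with $N$?

The two extremes have been studied at length. Without any quantum memory,
adaptive von Neumann measurements already give $F=1-1/N+o(1/N)$~\cite{gm,bbm}.
Bagan, Baig, Monras and Mu\~noz-Tapia~\cite{source}, whose work is our
starting point, compared fixed, adaptive and collective schemes. They found
that the optimal local scheme stays below~\eqref{cm} for small $N\ge2$ and
matches it at leading order (see also~\cite{bmm}). At the other extreme, the
Schur transform can be run sequentially on a logarithmic number of
qubits~\cite{bch,bcg,cm}.

Less is known in between. Restricted collective measurements on three copies
were optimised in~\cite{yi}. For a finite set of candidate pure states, a
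register whose dimension is the number of candidates allows optimal
discrimination~\cite{bcz}. Bounded memories and bounded blocks of copies have
also been studied in quantum learning~\cite{cchl,cgy,cll,ts}, where the issue
is how the number of copies scales for large systems. For a pure qubit that
scaling is the same with and without memory, so those results do not address
the distance to~\eqref{cm}.

Here we answer both questions for a pure qubit with the isotropic prior. The
first answer is $\log_2N$ qubits, to within an additive constant. The second
is our main result. With a fixed number $q\ge1$ of memory qubits, the gap to
$\FCM$ lies between $N^{-2^{q+2}}$ and $N^{-2^{q+1}-1}$, up to logarithms.
These ranges do not overlap for different $q$. In particular, one qubit of
memory brings the gap down to about $N^{-5}$, which no sequential scheme
without memory can do. We do not determine the exact exponent inside each
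range.

Section~\ref{gap} defines the schemes, gives a formula for the gap and states
the theorem. Section~\ref{limits} proves the limits that hold for every scheme
with a given memory. In Section~\ref{scheme} we construct a scheme that comes
within a factor of two of these limits in the exponent. The last section
collects the consequences and some open problems.

\section{Fidelity gap}\label{gap}

Let $\ket{\vn}$ be the qubit state with Bloch vector $\vn$, and let $dn$ be the
uniform probability measure on the sphere. We use the distance
\[
 d(\vn,\vm)=\tfrac12|\vn-\vm|=\sqrt{1-|\ip{\vn}{\vm}|^2}.
\]

A \emph{scheme with memory $D$} has a register $\CC^D$ in a fixed initial
state. When a copy arrives, an arbitrary quantum instrument acts on the
register and that copy. It returns a classical outcome and a new state of the
register, and no other quantum system survives the step. The instrument may
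depend on $N$ and on all earlier outcomes, and may have any finite number of
outcomes. Classical storage and computation are free. This is the
bounded-memory model of~\cite{cchl}. From the full record $x$ one guesses a
state $\ket{\vM_x}$. The fidelity and the gap are
\[
 F=\sum_x\int dn\,p_n(x)\,|\ip{\vn}{\vM_x}|^2,\qquad \Delta=\FCM-F,
\]
where $p_n(x)$ is the probability of $x$ given $\vn$. We write $\Delta_D(N)$
for the infimum of $\Delta$ over all schemes with memory $D$.

Recording more data never hurts. We may therefore assume that the initial state
is pure, that each outcome has a single Kraus operator, and that the register
is finally measured in a basis. Then
$p_n(x)=|\bra{\psi_x}(\ket{\vn}^{\otimes N})|^2$, where the vectors $\psi_x$
lie in the symmetric subspace and resolve its identity. In particular,
$\sum_x\|\psi_x\|^2=N+1$.

Let $\ket{j;\vM}$ be the normalised symmetric state with $j$ spins opposite to
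$\vM$. Its squared overlap with $\ket{\vn}^{\otimes N}$ is
$\binom Nj t^{N-j}(1-t)^j$, where $t=|\ip{\vn}{\vM}|^2$ is uniform on $[0,1]$.
This overlap integrates to $1/(N+1)$, and its product with $t$ integrates to
$(N+1-j)/[(N+1)(N+2)]$. Cross terms between different $j$ vanish on
integrating over the azimuth. Hence $\Delta=\sum_x\Delta_x$, with
\begin{equation}\label{gapformula}
 \Delta_x=\int dn\,p_n(x)\bigl(\FCM-|\ip{\vn}{\vM_x}|^2\bigr)
 =\frac{\sum_j j\,|\ip{\psi_x}{j;\vM_x}|^2}{(N+1)(N+2)} .
\end{equation}
The gap thus measures how far the $\psi_x$ are from spin coherent states. We
use this in both directions. First, if
$\psi_x=a_x\ket{\vM_x}^{\otimes N}+r_x$ is the orthogonal decomposition, then
\begin{equation}\label{below}
 \sum_x\|r_x\|^2\le(N+1)(N+2)\,\Delta .
\end{equation}
Second, $\Delta_x$ does not change when a multiple of
$\ket{\vM_x}^{\otimes N}$ is added to $\psi_x$. Since $\FCM<1$, for every
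$a\in\CC$ we have
\begin{equation}\label{above}
 \Delta_x\le\int dn\,
 \bigl|\bra{\psi_x}(\ket{\vn}^{\otimes N})-a\ip{\vM_x}{\vn}^N\bigr|^2\,
 d(\vn,\vM_x)^2 .
\end{equation}

\begin{theorem}
For a pure qubit with the isotropic prior, and the sequential schemes defined
above, the following statements hold.
\begin{enumerate}
\item[(a)] For every fixed $D\ge1$ there is $c_D>0$ such that, for all large
$N$,
\[
 \Delta_D(N)\ge c_D\,N^{-4D}(\ln N)^{-8D}.
\]
\item[(b)] For every fixed $D\ge2$ there is $C_D$ such that, for all large $N$,
\[
 \Delta_D(N)\le C_D\,N^{-2D-1}(\ln N)^{56D+4}.
\]
\item[(c)] No scheme with $4D\le N+1$ attains $\FCM$. Some scheme with $D=N$
does.
\end{enumerate}
\end{theorem}

From now on $L=\ln N$. The letters $c,C$ and the symbol $O(\cdot)$ stand for
constants that depend only on $D$. Except in Sections~\ref{last}
and~\ref{exact}, $N$ is assumed large in terms of $D$.

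\section{Limits of a finite memory}\label{limits}

The obstruction comes from the last copy. Together with the register it spans
only $2D$ dimensions. If the $\psi_x$ are nearly coherent, the guesses that
follow a given history must then cluster around at most $2D$ points. We show
that such clustering is incompatible with the presence of a fresh qubit.

\subsection{The last copy}\label{last}

Fix a basis $\ket0,\ket1$ of the qubit. To a polynomial $h(X)=\sum_jh_jX^j$ of
degree at most $m$, where $m=N$ or $N-1$, we assign the symmetric vector
\[
 \ket h_m=\sum_jh_jN^j\binom mj^{-1}\sum_{s\in\{0,1\}^m,\ |s|=j}\ket s .
\]
If $\ip{\vM}{0}\ne0$ and $X=N\ip{\vM}{1}/\ip{\vM}{0}$, then
\begin{equation}\label{evaluation}
 \bra{\vM}^{\otimes N}\ket h_N=\ip{\vM}{0}^N h(X),\qquad
 |\ip{\vM}{0}|^{2}=(1+|X|^2/N^2)^{-1}.
\end{equation}
We write $X_x$ for the value of $X$ that belongs to $\vM_x$. Sorting the
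strings by their last bit gives
\begin{equation}\label{split}
 \ket h_N=\ket{h-Xh'/N}_{N-1}\ket0+\ket{h'}_{N-1}\ket1 .
\end{equation}

Let $y$ be a record of the first $N-1$ steps. The product of its Kraus
operators is a linear map $A_y$ from $N-1$ qubits to $\CC^D$. Until we sum over
$y$ at the end of this section, $x$ runs over the continuations of $y$. Define
two seminorms,
\[
 \|h\|_A=\bigl\|A_y\ket h_{N-1}\bigr\|,\qquad
 \|h\|_\psi^2=\sum_x|\bra{\psi_x}h\rangle_N|^2 .
\]
The last measurement is complete, so
$\|h\|_\psi=\|(A_y\otimes1)\ket h_N\|$. This shows that $\|\cdot\|_\psi$ has
rank at most $2D$. By~\eqref{split},
\[
 \|h\|_\psi^2=\|h-Xh'/N\|_A^2+\|h'\|_A^2 .
\]
In particular, $\|1\|_\psi=\|1\|_A$ and $\|h'\|_A\le\|h\|_\psi$. For
$\deg h<N$, the identity $(1+1/N)h=(h-Xh'/N)+(Xh)'/N$ also gives
$\|h\|_A\le\|h\|_\psi+\|Xh\|_\psi/N$. Consequently, whenever polynomials
$h,g,s$ satisfy $h'=1+gs$ and $\deg h\le N$,
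\begin{equation}\label{key}
 \|1\|_\psi\le\|h'\|_A+\|gs\|_A
 \le\|h\|_\psi+\|gs\|_\psi+\frac1N\|Xgs\|_\psi .
\end{equation}
The number $\|1\|_\psi^2$ is the probability of $y$ when the state is $\ket0$,
so these numbers add up to one. We will see that a small gap makes the right
side of~\eqref{key} too small for this.

\subsection{Exact optimality}\label{exact}

Suppose that $\Delta=0$ and $4D\le N+1$. By~\eqref{below} every $\psi_x$ is
coherent. Choose the basis so that no guess is orthogonal to $\ket0$.
By~\eqref{evaluation}, $\|h\|_\psi^2$ is then a sum of values $|h(X_x)|^2$ with
nonnegative weights. The rank is at most $2D\le N$, so at most $2D$ distinct
points carry positive weight.

Let $g$ have simple zeros at exactly these points. Let $h$ be a polynomial of
degree at most $4D-1$ with $h=0$ and $h'=1$ at each of them. Then $h'=1+gs$ for
some $s$, and the right side of~\eqref{key} vanishes. Every record $y$ would
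have probability zero on $\ket0$, which is impossible.

For $D=N$, the register can hold the first $N-1$ copies, because their
symmetric subspace has dimension $N$. A finite optimal
measurement~\cite{derka} is applied when the last copy arrives. This proves
part~(c).

\subsection{Asymptotic bound}

We now make this argument stable. The zeros of $g$ may be arbitrarily close to
each other, so $h$ has to be chosen differently. Put $R=L\sqrt N$ and
$|h|_R=\sum_j|h_j|R^j$. This norm is submultiplicative and bounds $|h(X)|$ on
the disc $|X|\le R$.

\begin{lemma}\label{hermite}
Let $g$ be monic of degree $r$, with $1\le r\le2D$ and all zeros in
$|X|\le2R$. There are polynomials $h,s$ with $h'=1+gs$ and $\deg h\le2r-1$ such
that
\[
 |h|_R\le CR^{2r-1},\qquad |s|_R\le CR^{r-2},\qquad
 |h(X)|\le\tfrac12+CR^{r-1}|g(X)|\quad\text{for }|X|\le R .
\]
\end{lemma}

\begin{proof}
Let $U$ be the union of the open discs of radius $\rho=1/(4r)$ around the
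zeros. Each component of $U$ has diameter at most $1/2$. On each component pick
a zero $X_0$ and set $\phi(X)=X-X_0$. Then $\phi'=1$ and $|\phi|\le1/2$ on $U$.

Let $h$ interpolate $\phi$ at the zeros of $g^2$, counted with multiplicity.
Then $\deg h\le 2r-1$ and $g$ divides $h'-1$. Hermite's formula~\cite{walsh}
reads
\begin{equation}\label{contour}
 h(X)=\frac1{2\pi i}\oint_\Gamma\frac{\phi(\zeta)}{g(\zeta)^2}\,
 \frac{g(\zeta)^2-g(X)^2}{\zeta-X}\,d\zeta .
\end{equation}
Here $\Gamma$ may be the boundary of the union of the discs of radius $\rho/4$
around the zeros, or of those of radius $3\rho/4$. In both cases $\Gamma$ has
bounded length, and $|g|\ge(\rho/4)^r$ and $|\zeta|\le3R$ on $\Gamma$.

The last fraction in~\eqref{contour} is a polynomial in $X$ of norm at most
$CR^{2r-1}$, which gives the first bound. It follows that
$|h'-1|_R\le CR^{2r-2}$. In the variable $X/R$, the polynomial $g/R^r$ is monic
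with bounded coefficients, so long division gives the second bound.

For the third, let $\delta$ be the distance from $X$ to the nearest zero. Use
the larger contour if $\delta\le\rho/2$ and the smaller one otherwise. Then $X$
is at distance at least $c(1+\delta)$ from $\Gamma$. In~\eqref{contour}, the
term $g(\zeta)^2$ of the numerator contributes $\phi(X)$ or $0$. The term
$g(X)^2$ contributes at most $C|g(X)|^2/(1+\delta)$ in modulus. Finally,
$|g(X)|\le\delta(3R)^{r-1}$ for $|X|\le R$.
\end{proof}

Keep the coherent part of the outcomes whose guesses are near $\ket0$, and set
\[
 \|h\|_\mu^2=\sum_{x:\,|X_x|\le R}|a_x|^2\,|\ip{\vM_x}{0}|^{2N}\,|h(X_x)|^2 .
\]
For $\deg h<4D$ we claim that
\begin{equation}\label{close}
 \bigl|\,\|h\|_\psi-\|h\|_\mu\bigr|\le\eta_y|h|_R,\qquad
 \eta_y^2=C\sum_x\Bigl(\sum_{j<4D}|\ip{r_x}{j}|^2
 +e^{-L^2/2}\|\psi_x\|^2\Bigr),
\end{equation}
where $\ket j$ is the normalised symmetric state with $j$ ones. Indeed,
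$\ket h_N$ lies in the span of the $\ket j$ with $j<4D$, and its norm is at
most $C\sum_j|h_j|N^{j/2}\le C|h|_R$. This accounts for the vectors $r_x$.
A guess with $|X_x|>R$ contributes to the squared seminorm at most
\[
 |a_x|^2|h|_R^2\,(|X_x|/R)^{8D}(1+|X_x|^2/N^2)^{-N}
 \le\|\psi_x\|^2|h|_R^2\,e^{-L^2/2},
\]
since the left side decreases with $|X_x|$ beyond $R$. A guess orthogonal to
$\ket0$ contributes nothing, because $\deg h<N$. This proves~\eqref{close}.

By the rank bound there is a nonzero polynomial $\tilde g$ of degree at most
$2D$ with $\|\tilde g\|_\psi=0$. After rescaling it, write
$\tilde g=g\prod_i(1-X/Z_i)$, where the $Z_i$ are its zeros outside
$|X|\le2R$ and $g$ is monic, of degree $r$. Then $|\tilde g|_R\le CR^r$, and
$|g|\le4^D|\tilde g|$ on $|X|\le R$. So~\eqref{close} gives
\[
 \|g\|_\mu\le C\eta_yR^r .
\]
If $r=0$, this and~\eqref{close} show that $\|1\|_\psi\le C\eta_y$. Otherwise
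take $h$ and $s$ from Lemma~\ref{hermite}. The three polynomials on the right
of~\eqref{key} have degree less than $4D$, and~\eqref{close} yields
\begin{align*}
 \|gs\|_\psi+\frac1N\|Xgs\|_\psi
 &\le(1+R/N)\bigl(|s|_R\|g\|_\mu+\eta_y|gs|_R\bigr)\le C\eta_yR^{2r-2},\\
 \|h\|_\psi&\le\tfrac12\|1\|_\mu+CR^{r-1}\|g\|_\mu+\eta_y|h|_R
 \le\tfrac12\|1\|_\psi+C\eta_yR^{2r-1}.
\end{align*}
In either case, $\|1\|_\psi\le C\eta_yR^{4D-1}$.

Square this inequality, sum over $y$, and average over the choice of basis. By
Schur's lemma the average of $|\ip{r_x}{j}|^2$ is $\|r_x\|^2/(N+1)$.
Using~\eqref{below} we obtain
\[
 1\le CR^{8D-2}\bigl[(N+2)\Delta+(N+1)e^{-L^2/2}\bigr].
\]
The contribution of the second term tends to zero, and
$R^{8D-2}=N^{4D-1}L^{8D-2}$. This proves part~(a).

\section{A scheme with finite memory}\label{scheme}

Let $D\ge2$, and let $e_0,\dots,e_{D-1}$ be an orthonormal basis of the
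register. Once a basis of the qubit has been chosen, we replace $\ket{\vn}$ by
the unnormalised vector $\ket0+z\ket1$. The unnormalised state of the register
is then a polynomial $u(z)$ with values in $\CC^D$. A von Neumann measurement
of one copy with outcome $\vm$ multiplies it by $\ip{\vm}{0}(1+wz)$, where
$w=\ip{\vm}{1}/\ip{\vm}{0}$. This is Majorana's description of symmetric states
by the zeros of a polynomial~\cite{majorana}. A coherent outcome corresponds to
a final amplitude proportional to
\[
 G_p(z)=(1+pz/N)^N,
\]
and its guess is proportional to $\ket0+(\bar p/N)\ket1$.

We will arrange that $|z|$ is roughly $N^{-1/2}$ and that the final amplitudes
agree with multiples of the $G_p$ modulo $z^{2D}$. To reach order $2D$ with
only $D$ levels, the register stores even powers of $z$ and each fresh copy
supplies the odd ones. The underlying identity is
\begin{equation}\label{burn}
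 \frac{1+|z|^2}{(1-|z|^4)^{i}}=\frac1{(1-|z|^4)^{i-1}}\cdot\frac1{1-|z|^2}.
\end{equation}
As we show next, its last factor is a mixture of mere shifts of $p$.

\subsection{Design of the instruments}

For a vector-valued power series $u=\sum_au_az^a$, put
$|u|^2=\sum_{a,b}\ip{u_b}{u_a}z^a\bar z^b$. The sign $\equiv$ means equality
modulo $z^{2D}$ and $\bar z^{2D}$. In this sense $|u|^2$ is a $2D\times2D$
Hermitian matrix.

\begin{lemma}\label{instrument}
Let $u$ and the $v_x$ take values in $\CC^D$, where $x$ ranges over a finite
set with at least two elements. If $|u|^2(1+|z|^2)\equiv\sum_x|v_x|^2$, there
is an instrument with Kraus operators $A_x:\CC^D\otimes\CC^2\to\CC^D$ such that
$A_x[u\otimes(\ket0+z\ket1)]\equiv v_x$.
\end{lemma}

\begin{proof}
The first $2D$ coefficients of $u\otimes(\ket0+z\ket1)$ and those of
$\bigoplus_xv_x$ have the same Gram matrix. So an isometry
$\CC^{2D}\to\bigoplus_x\CC^D$ maps the former to the latter. Its blocks are the
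$A_x$.
\end{proof}

\begin{lemma}\label{interior}
Let $H$ be a continuous map from $\CC^m$ to the Hermitian matrices of a fixed
size, whose values span that space. Let $X$ be a random vector with full
support such that $\bar H=\EE H(X)$ exists. Then there is a finite set
$\mathcal X\subset\CC^m$ with the following property. If Hermitian matrices
$\bar H'$ and $H'(X)$, $X\in\mathcal X$, are close enough to $\bar H$ and
$H(X)$, then $\bar H'=\sum_{X\in\mathcal X}\pi_XH'(X)$ with all $\pi_X>0$.
\end{lemma}

\begin{proof}
The matrix $\bar H$ is interior to the convex cone generated by the values of
$H$. Otherwise some nonzero linear functional would be nonnegative on all these
values and nonpositive on their mean. It would then vanish on all of them,
although they span the space.

Subtract from $\bar H$ a small multiple of the sum of a finite spanning family
of values. The remainder is still in the cone. Hence $\bar H$ is a combination
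of finitely many values that span the space, with strictly positive weights.
The linear map from weights to matrices is onto, so a positive solution
survives small perturbations.
\end{proof}

We apply Lemma~\ref{interior} twice. First, let $X$ be the product of two
independent standard complex Gaussians, so that
$\EE X^a\bar X^b=\delta_{ab}(a!)^2$. Then
\begin{equation}\label{mix1}
 \EE\,|e^{Xz}|^2\equiv\frac1{1-|z|^2}.
\end{equation}
Second, work with two variables $\sigma,\tau$, modulo $\sigma^2$, $\tau^D$ and
their conjugates. If $X$ and $\xi$ are independent standard complex Gaussians,
then
\begin{equation}\label{mix2}
 \EE\,\bigl[\,|1+X\sigma|^2\,|e^{\xi\tau}|^2\,e^{|\tau|^2}\bigr]
 =(1+|\sigma|^2)\,e^{2|\tau|^2}.
\end{equation}
The spanning condition holds in both cases. Distinct monomials in the random
variables and their conjugates are linearly independent, and multiplication by
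$e^{|\tau|^2}$ is invertible. The two finite sets so obtained depend only on
$D$.

The scheme has four stages, with parameters
\[
 k=\lceil L^2\rceil,\quad Y=\lceil L^3\rceil,\quad T=Y^4,\quad
 J=2D+1,\quad \epsilon=2^{-J-6}/J .
\]
The first stage uses $3k+2\lfloor\epsilon N\rfloor$ copies, the second $T$ and
the fourth $Y^2+1$. The third uses all the others, of which there are at least
$N/2$. ``With high probability'' will mean except with probability
$O(e^{-cL^2})$, uniformly in $\vn$.

\subsection{Location of the state}

An ordinary first measurement could put a zero of the amplitude next to $\vn$,
and the probability of this is too large for our purposes. We avoid it by
letting the register control the axes, and by erasing the
control~\cite{eraser} once $\vn$ is approximately known.

Prepare the register in $(e_0+e_1)/\sqrt2$. Let $\mathcal R$ be the rotation by
the angle $1/k$ about $(1,1,1)$. For each of the three coordinate axes $\vm$,
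measure $k$ copies with the Kraus operators
\[
 \ket{e_0}\bra{e_0}\otimes\bra{\pm\vm}
 +(1-\ket{e_0}\bra{e_0})\otimes\bra{\pm\mathcal R\vm}.
\]
If the outcomes are $\vm_1,\dots,\vm_{3k}$, the register is left in
\[
 u_{\vn}=\frac1{\sqrt2}\Bigl(\prod_i\ip{\vm_i}{\vn}\,e_0
 +\prod_i\ip{\mathcal R\vm_i}{\vn}\,e_1\Bigr).
\]
For every list of outcomes and every $\vM$,
\begin{equation}\label{tame}
 u_{\vM}\ne0,\qquad\text{and}\qquad
 \|u_{\vn}\|\le C\|u_{\vM}\|\quad\text{if }d(\vn,\vM)\le k^{-2}.
\end{equation}

To see this, note that $|\ip{\vm}{\vn}|=d(\vn,-\vm)$. Let $\vec v$ be the
nearest to $\vM$ among the six signed coordinate vectors. A factor with
$-\vm_i\ne\vec v$ has modulus bounded below. This modulus changes by a ratio
$1+O(1/k)$ if we insert $\mathcal R$ or move from $\vM$ to $\vn$. The product
of all such factors therefore changes by a bounded ratio. Up to a bounded
ratio, the remaining factors contribute
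$\max\{d(\vn,\vec v),d(\vn,\mathcal R\vec v)\}^\nu$ to $\|u_{\vn}\|$, with
$\nu\le k$. This maximum is at least
$d(\vec v,\mathcal R\vec v)/2\ge c/k$, so it too changes by a ratio $1+O(1/k)$
between $\vM$ and $\vn$. This proves~\eqref{tame}.

The law of the outcomes is an equal mixture of two tomographic experiments. By
Hoeffding's inequality, the normalised vector $\vM_0$ of sample means is within
an angle $1/10$ of $\vn$ with high probability.

Next we follow the two-step method of~\cite{gm,source}, leaving the register
idle. Take two orthogonal axes in the plane orthogonal to $\vM_0$, and measure
$\lfloor\epsilon N\rfloor$ copies along each. Let $\vM_1$ be the unit vector in
the hemisphere of $\vM_0$ whose components on these axes equal the two sample
means. With high probability it exists, both components are at most $1/2$ in
modulus, and $d(\vn,\vM_1)\le CL/\sqrt N$. From now on $\ket0=\ket{\vM_1}$.
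With high probability, then,
\begin{equation}\label{zsmall}
 |z|\le CL/\sqrt N .
\end{equation}
The outcomes of this step have $|w|\le2$. Their values of $w$ add up to zero,
because the observed frequencies are exactly $|\ip{\pm\vm}{0}|^2$ and
$\sum_\pm\ip{0}{\pm\vm}\ip{\pm\vm}{1}=0$.

Finally, measure the register in an orthonormal basis of the span of $e_0,e_1$
whose two vectors have overlaps of equal modulus with $u_{\vM_1}$, and reset it
to $e_0$. The first $3k$ copies now contribute a scalar polynomial. Normalise
it to equal $1$ at $z=0$. By~\eqref{tame} it is bounded by $C$ on
$|z|\le k^{-2}$, and by the Schwarz lemma it has no zero in $|z|<ck^{-2}$. It
is thus a product of at most $3k$ factors $1+wz$ with $|w|\le Ck^2$.

\subsection{Loading of the register}

Let $Se_i=\sqrt{i+1}\,e_{i+1}$ for $i<D-1$, let $Se_{D-1}=0$, and put
$\gamma=\sqrt2\,Y/T$. On each of the next $T$ copies use the instrument with
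outcomes $\omega\in\{1,i,-1,-i\}$ and Kraus operators
\[
 \tfrac12\bigl(1\otimes\bra0+B_\omega\otimes\bra1\bigr),\qquad
 B_\omega=\omega\sqrt{1-\gamma^2S^\dagger S}-\gamma\bar\omega S .
\]
It is complete because $B_\omega$ averages to $0$ and
$B_\omega^\dagger B_\omega$ averages to $1$. Each outcome has conditional
probability $1/4+O(|z|)$. By~\eqref{zsmall} and Azuma's inequality, with high
probability
\begin{equation}\label{walk}
 \Bigl|\sum_{t'\le t}\omega_{t'}\Bigr|\le L\sqrt T
 \qquad\text{for all }t\le T .
\end{equation}
We take out a scalar factor $1+\omega_tz$ at each step. What remains in the
register is
\[
 v(z)=F_T\cdots F_1e_0,\qquad F_t=\frac{1+zB_{\omega_t}}{1+\omega_tz}.
\]
Note that $v(0)=e_0$ and that $\|v(z)\|\le C$ for $|z|\le1/T$.

To describe $v$ modulo $z^{2D}$, use the norm
\[
 \Bigl\|\sum_ac_az^a\Bigr\|_Y=\sum_{a<2D}\|c_a\|\,Y^{-\lfloor a/2\rfloor}.
\]
It is submultiplicative, also for matrix coefficients. Put
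\[
 \varphi_t=-\frac{\bar\omega_tz}{1+\omega_tz}
 =-\bar\omega_tz+z^2-\omega_tz^3+\cdots .
\]
Since $\|\varphi_t\|_Y\le C$, we have $F_t=e^{\gamma\varphi_tS}(1+E_t)$ with
$\|E_t\|_Y\le C\gamma^2$. By~\eqref{walk},
\[
 \Bigl\|\gamma\sum_{t'\le t}\varphi_{t'}-\gamma tz^2\Bigr\|_Y
 \le C\gamma\bigl(L\sqrt T+T/Y^2\bigr)=o(1).
\]
Moreover $\|\gamma tz^2\|_Y\le\sqrt2$. So the matrices
$Z_t=\exp(\gamma S\sum_{t'\le t}\varphi_{t'})$ and their inverses are bounded
in this norm. Write $F_t=Z_t(1+Z_{t-1}^{-1}E_tZ_{t-1})Z_{t-1}^{-1}$. The
product telescopes to $Z_T(1+O(T\gamma^2))$, and $T\gamma^2=2/Y^2$. Therefore
\begin{equation}\label{loaded}
 \bigl\|v-\exp(\sqrt2\,Yz^2S)\,e_0\bigr\|_Y=o(1),
\end{equation}
uniformly over the outcomes that satisfy~\eqref{walk}.

\subsection{Local feedback}

Up to a constant, the register is now in the state $f(z)v(z)$, where
$f=\prod(1+wz)$ collects all the scalar factors. Let $p_j=\sum w^j$. In this
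stage the register is idle, and von Neumann measurements drive
$p_2,\dots,p_J$ towards zero.

For $|\omega|=1$, consider the measurement with the two bras
\[
 (\bra0+2\omega\bra1)/\sqrt5,\qquad(2\bra0-\omega\bra1)/\sqrt5 .
\]
It gives $w=2\omega$ or $w=-\omega/2$, with probabilities $1/5+O(|z|)$ and
$4/5+O(|z|)$. For $j\le J$, the mean of $w^j$ is thus
$\kappa_j\omega^j+O(|z|)$, where $\kappa_j=[2^j+4(-1/2)^j]/5$. We have
$\kappa_1=0$, and $\kappa_j\ge1$ for $j\ge2$.

Before each copy, let $\hat p_j=p_j/|p_j|$, or $\hat p_j=0$ if $p_j=0$. Draw
$\omega$ among the $(2J+1)$-th roots of unity with probability
\[
 \frac1{2J+1}\Bigl[1-\frac1J\sum_{j=2}^J
 \operatorname{Re}(\hat p_j\,\omega^{-j})\Bigr].
\]
For $2\le j\le J$, the increment $w^j$ of $p_j$ then has conditional mean
$-\kappa_j\hat p_j/(2J)+O(|z|)$ and modulus at most $2^J$.

The rest is a standard drift argument~\cite{hajek}. Assume~\eqref{zsmall}. From
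\[
 |p_j+w^j|\le|p_j|+\operatorname{Re}\bigl(\overline{\hat p_j}\,w^j\bigr)
 +\frac{4^J}{2|p_j|},
\]
the drift of $|p_j|$ is at most $-1/(4J)$ whenever $|p_j|\ge C$. For a small
constant $\theta>0$, one step therefore satisfies
\[
 \EE\bigl[e^{\theta|p_j+w^j|}\bigm|\text{past}\bigr]
 \le e^{-\theta/(8J)}e^{\theta|p_j|}+C .
\]
At the start of the stage $|p_j|\le2^{J+2}\epsilon N=N/(16J)$, and there are at
least $N/2$ steps. Hence $\EE e^{\theta|p_j|}\le C$ at the end.

The sum $p_1$ starts at $O(k^3+T)$, and its increments are bounded and have
conditional mean $O(|z|)$. By the inequalities of Markov and Azuma, the final
values satisfy, with high probability,
\begin{equation}\label{sums}
 |p_1|\le CL\sqrt N,\qquad |p_j|\le L^2\quad(2\le j\le J).
\end{equation}

Let $y$ now denote the record of the first three stages. We call it \emph{good}
if $\vM_1$ exists, its two measured components are at most $1/2$ in modulus,
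and \eqref{walk} and~\eqref{sums} hold. These conditions depend only on the
record, and they hold with high probability. If one of them fails, the scheme
makes an arbitrary guess.

For a good record, expanding the logarithm gives
\[
 \ln\frac{f}{G_{p_1}}
 =\sum_{j\ge2}\frac{(-1)^{j-1}}{j}\Bigl(p_j-\frac{p_1^j}{N^{j-1}}\Bigr)z^j
 =P(z)+Q(z),
\]
where $P$ contains the terms with $j\le J$. The coefficients of $P$ are
$O(L^2)$, and those of $Q$ are controlled by our bounds on $|w|$. Thus
\begin{equation}\label{PQ}
 \|e^P-1\|_Y=o(1),\qquad e^Q\equiv1,\qquad
 |Q(z)|\le CN|z|^{2D+2}\quad\text{for }|z|\le L^2/\sqrt N .
\end{equation}
The state of the register is $\alpha_y\,G_{p_1}e^{P+Q}v$, for a constant
$\alpha_y$.

\subsection{Final copies}

For $i\ge1$ define
\[
 \chi_i(z)=\sum_{m<D}\binom{i+m-1}{m}^{1/2}z^{2m}e_m,
\]
and let $\chi_0=e_0$. Then $|\chi_i|^2\equiv(1-|z|^4)^{-i}$. We show that, when
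$i\le Y^2$ copies remain, the register can be kept in a state congruent to a
multiple of
\begin{equation}\label{family}
 G_p(z)\,\exp\Bigl(\frac{i}{Y}\,\xi z^2\Bigr)\,\chi_i(z).
\end{equation}
Here $i$ is the number of remaining copies, $\xi$ is bounded and
$p=p_1+O(Y^2)$. For such $p$ and bounded $X$, the first $2D$ coefficients of
$G_{p+X}/G_p$ tend uniformly to those of $e^{Xz}$.

\emph{The first copy} of this stage removes the small errors in~\eqref{loaded}
and~\eqref{PQ}. Put $\sigma=z$ and $\tau=Yz^2$, and use the basis
$\sigma^a\tau^m$ with $a=0,1$ and $m<D$. The norm $\|\cdot\|_Y$ is the sum of
the norms of the coordinates in this basis. Since $\sigma^2=\tau/Y$, the
multiplication rule tends to that of polynomials modulo $\sigma^2$ and
$\tau^D$. In these coordinates, uniformly over good records and bounded
$X,\xi$,
\begin{align*}
 |e^Pv|^2(1+|z|^2)&\longrightarrow(1+|\sigma|^2)\,e^{2|\tau|^2},\\
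 \Bigl|\frac{G_{p_1+X}}{G_{p_1}}\,e^{Y\xi z^2}\chi_{Y^2}\Bigr|^2
 &\longrightarrow|1+X\sigma|^2\,|e^{\xi\tau}|^2\,e^{|\tau|^2}.
\end{align*}
By~\eqref{mix2} and Lemma~\ref{interior}, for large $N$ the first left side is
\emph{exactly} a positive combination of the second ones, with $(X,\xi)$ in a
fixed finite set. Multiply this relation by $|G_{p_1}|^2$.
Lemma~\ref{instrument} then provides an instrument all of whose outcomes have
the form~\eqref{family}, with $i=Y^2$ and $p=p_1+X$.

\emph{Each later copy} lowers $i$ by one. Since $\xi/Y\to0$, \eqref{mix1} and
Lemma~\ref{interior} give positive weights on a fixed finite set such that
\[
 \frac{|e^{\xi z^2/Y}|^2}{1-|z|^2}
 \equiv\sum_X\pi_X\Bigl|\frac{G_{p+X}}{G_p}\Bigr|^2 .
\]
Together with~\eqref{burn}, this implies
\[
 \bigl|G_p\,e^{(i/Y)\xi z^2}\chi_i\bigr|^2(1+|z|^2)
 \equiv\sum_X\pi_X\bigl|G_{p+X}\,e^{((i-1)/Y)\xi z^2}\chi_{i-1}\bigr|^2 .
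\]
Lemma~\ref{instrument} turns this relation into the required instrument.

Let $x$ list the outcomes of this stage. When no copy remains, the register is
in a state congruent to
\begin{equation}\label{final}
 \alpha_y\sqrt{\pi_x}\;G_{p(x)}(z)\,e_0,\qquad p(x)=p_1+O(Y^2).
\end{equation}
Here $\pi_x$ is the product of the weights, and comparing constant terms shows
that $\sum_x\pi_x=1$. We guess
$\ket{\vM_x}\propto\ket0+(\overline{p(x)}/N)\ket1$.

\subsection{Asymptotic fidelity}

It remains to control the terms of order $z^{2D}$ and higher. Fix a good record
$y$. The whole last stage is an isometry $W$, independent of $z$, from the
register and the last $Y^2+1$ copies to $\bigoplus_x\CC^D$. Consider
\[
 \Phi(z)=W\bigl[e^Pv\otimes(\ket0+z\ket1)^{\otimes(Y^2+1)}\bigr],\qquad
 \Psi(z)=\bigoplus_x\sqrt{\pi_x}\,\frac{G_{p(x)}}{G_{p_1}}\,e_0 .
\]
The actual amplitudes are the components of $\alpha_yG_{p_1}e^Q\Phi$. Those of
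$\alpha_yG_{p_1}\Psi$ are exactly coherent.

Both $\Phi$ and $\Psi$ are holomorphic and bounded by $C$ on $|z|\le1/T$.
By~\eqref{final} they agree modulo $z^{2D}$, so the Schwarz lemma gives
$\|\Phi-\Psi\|\le C(T|z|)^{2D}$. Let $\Omega_y$ be the cap
$|z|\le L^2/\sqrt N$. Using~\eqref{PQ} and $\|\Phi(0)\|=1$, we find on this cap
\begin{equation}\label{error}
 \|e^Q\Phi-\Psi\|\le CL^{28D}N^{-D},\qquad\|e^Q\Phi\|\ge\tfrac12 .
\end{equation}
Also,
\begin{equation}\label{prob}
 p_n(y)=|\alpha_yG_{p_1}|^2\,\|e^Q\Phi\|^2\,(1+|z|^2)^{-N}.
\end{equation}
Write $p(y)=\int dn\,p_n(y)$.

Apply~\eqref{above} to each component of the actual amplitude, subtracting the
matching component of $\alpha_yG_{p_1}\Psi$, and add the results. Inside
$\Omega_y$ we have $d(\vn,\vM_x)^2\le CL^4/N$. By~\eqref{error}
and~\eqref{prob}, this part of the integral is at most
\begin{equation}\label{main}
 CL^{56D+4}N^{-2D-1}\,p(y).
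\end{equation}

Outside $\Omega_y$ we bound the two amplitudes separately. The actual ones
contribute at most $2\int_{\vn\notin\Omega_y}dn\,p_n(y)$. By~\eqref{zsmall},
the sum of this quantity over $y$ is $O(e^{-cL^2})$. For the coherent ones,
note that
\[
 \frac{|G_{p(x)}(z)|^2}{(1+|z|^2)^N}
 =\Bigl(1+\frac{|p(x)|^2}{N^2}\Bigr)^N|\ip{\vM_x}{\vn}|^{2N}
 \le e^{CL^2-L^4/4},
\]
because $d(\vn,\vM_x)\ge L^2/(2\sqrt N)$ outside the cap. They therefore
contribute at most $2|\alpha_y|^2e^{CL^2-L^4/4}$. Integrating~\eqref{prob} over
$|z|\le1/N$ shows that $|\alpha_y|^2\le CN^2p(y)$, so these terms also add up
to $O(e^{-cL^2})$.

Finally, by~\eqref{gapformula}, the records that are not good contribute at
most their total probability, which is again $O(e^{-cL^2})$. All these
remainders are smaller than any power of $1/N$. Summing~\eqref{main} over $y$
gives
\[
 \Delta\le CL^{56D+4}N^{-2D-1},
\]
and part~(b) is proved.

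\section{Conclusions}

For a completely unknown pure qubit whose copies are measured in a single pass,
we have found how the advantage of collective measurements depends on the
quantum memory. For a fixed number $q\ge1$ of memory qubits,
\[
 N^{-2^{q+2}-o(1)}\le\Delta_{2^q}(N)\le N^{-2^{q+1}-1+o(1)},
\]
and the left inequality also holds for $q=0$. Three consequences follow.

First, the hierarchy is strict. For every $q\ge0$, one more qubit divides the
optimal gap by at least $N^{1-o(1)}$. Second, for $\alpha>4$, the least fixed
number of qubits that gives a gap $O(N^{-\alpha})$ is either
$\lceil\log_2\alpha\rceil-2$ or $\lceil\log_2\alpha\rceil-1$. Third, no fixed
memory beats every power of $1/N$. The same is true of adaptive measurements on
disjoint blocks of a fixed number $t$ of copies, since they can be run with
$D=t$.

The exact exponent between $2D+1$ and $4D$ remains open. We have made no
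attempt to reduce the logarithmic factors or the constants, and the scheme as
it stands is an asymptotic one. It would be useful to know at what $N$ a single
memory qubit starts to give a sizeable gain, and how the exponent grows with
$D$ for pure states of higher dimension.

\end{document}
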